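# Steady-state response assignment for an unknown stable plant: the exact trade-off between accuracy and noise gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment assignment prescribes the steady-state response of a plant to a signal generator, and it includes output regulation and closed-loop interpolation. We ask how accurately other moments can be assigned when the plant is uncertain and the measurement is noisy. The plant is linear, stable, and right-invertible at the known frequencies of a harmonic generator. At each frequency, the desired moment is a prescribed matrix times the open-loop moment. Performance is measured in mean power against worst-case noise. For every ball of plants of relative radius $\Delta<1$ and every noise gain $\gamma>1$, we determine the least error over all causal compensators. It is zero exactly when each frequency is either regulated or left unchanged. If $\Delta\le1/\gamma$, linear time-invariant compensators approach the optimum. If $\Delta\ge1/\gamma$, the optimum is independent of $\Delta$, and one compensator attains it for all of these plants without a model.

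## I. Introduction

A stable linear plant driven by a generator $\dot\omega=S\omega$ settles to the output $M_{\rm open}\omega$. The matrix $M_{\rm open}$ is its moment [1]. Jang and Lee [2] use feedback to replace it by a chosen matrix $M_{\rm des}$. Their design solves

$$\mathcal T_S(M_{\rm c})=M_{\rm des}-M_{\rm open},$$

where $\mathcal T_S$ is the moment transfer operator (see also [3]), and builds the solution into the compensator. It therefore needs a plant model.

The two cases that motivate [2] are less demanding. Output regulation, $M_{\rm des}=0$, is robust by the internal model principle [4], [5]. Closed-loop interpolation [6], $M_{\rm des}=M_{\rm open}$, needs no control at all when the plant is stable. What does it cost to assign a moment between the two, such as $\frac12M_{\rm open}$, without an exact model?

In this paper, we answer this question for stable plants that are right-invertible at the frequencies of a harmonic generator. Let $\beta$ be the error level relative to the open-loop response, and let $\gamma>1$ be the gain from measurement noise to error, both in mean power. For $M_{\rm des}=\alpha M_{\rm open}$, the optimal trade-off is

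$$\beta=\frac{|\alpha|\,|1-\alpha|}{\sqrt{\gamma^2-1+|\alpha|^2}}. \tag{1}$$

No causal compensator does better, even if the only unknown in the transfer matrix is an actuator gain in $[1-1/\gamma,\,1+1/\gamma]$. One compensator attains (1) knowing nothing about the plant beyond the assumptions above. We prove the corresponding formula for matrix-valued targets, and we also solve the problem for smaller uncertainty and for linear time-invariant (LTI) compensators.

Partial attenuation is known in acoustics as active noise equalization [7]. Its sensitivity to model error has been analyzed and compensated for particular algorithms [8]. In robust control, nonlinear compensators do not enlarge unstructured stability margins [9], although switching can improve asymptotic performance [10]. The closest exact results are Rantzer's on minimax dual control [11]–[13]. They assume state measurement and, unlike ours, include the learning transient in the cost. To our knowledge, neither the optimal trade-off for moment assignment nor the threshold $\Delta\gamma=1$ was known.

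Several tools are borrowed. Averaging the cost over two hypotheses appears in [11]. That a constant action can leave the relevant parameter unidentified is familiar from dynamic pricing [14]. Our learning rule is Blackwell approachability [15], implemented by projected gradient steps [16], [17].

Section II states the problem. Section III defines the trade-off function and proves the lower bound. Section IV constructs matching compensators, first without a model (IV-A) and then among LTI systems (IV-B). Section V gives an example, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ on matrices is the induced norm, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. Stable transfer matrices are real, rational and proper.

## II. Problem formulation

### A. Open-loop moment

Consider

$$\dot x=Ax+Bu+PL\omega,\qquad y=Cx+Du+QL\omega,\qquad \dot\omega=S\omega, \tag{2}$$

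with $u\in\mathbb R^m$, $y\in\mathbb R^p$, and arbitrary state dimension. Throughout, $A$ is Hurwitz, and $S$ is diagonalizable with eigenvalues $\pm i\Omega_1,\dots,\pm i\Omega_N$, where the $\Omega_j\ge0$ are distinct and known. The open-loop moment is $M_{\rm open}=C\Pi+QL$, where $\Pi S=A\Pi+PL$.

Let $W(s)=C(sI-A)^{-1}B+D$. We call the plant *right-invertible* if every $W(i\Omega_j)$ has rank $p$. This is the condition for $\mathcal T_S$ to be onto [2, Section III-C].

A *harmonic signal* is a sum $h(t)=\sum_j\sqrt2\,{\rm Re}(h_je^{i\Omega_jt})$, except that a term with $\Omega_j=0$ is a real constant $h_j$. Accordingly, all vectors and matrices attached to a zero frequency are real. The $h_j$ are the *phasors* of $h$, and we put $\|h\|^2=\sum_j|h_j|^2$. On any interval of length $\tau$,

$$\int|h|^2dt=(\tau+O(1))\|h\|^2, \tag{3}$$

with a constant depending only on the frequencies. The open-loop response $d=M_{\rm open}\omega$ is harmonic.

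### B. Desired moment and compensator

Rescaling $L$ and $\omega$ by reciprocal factors changes no measured signal. When the disturbance channel is unknown, we therefore specify the target relative to $M_{\rm open}$. Fix $p\times p$ matrices $\Lambda_1,\dots,\Lambda_N$ and set

$$M_{\rm des}v=\Lambda_jM_{\rm open}v\quad\text{whenever }Sv=i\Omega_jv.$$

For a given plant with $(M_{\rm open},S)$ detectable, as assumed in [2, Theorem 4], every desired moment has this form.

The compensator measures $z=y+n$, where $n$ is noise. The assignment error is $e=y-M_{\rm des}\omega$. A *compensator* is any deterministic causal map $z\mapsto u$ for which the loops under consideration have unique locally square-integrable solutions on $[0,\infty)$. An *LTI compensator* is a proper rational one that internally stabilizes these loops.

**Definition 1.** A compensator *achieves* $(\beta,\gamma)$ on a family $\mathcal F$ of stable transfer matrices if

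$$\limsup_{T\to\infty}\frac1T\int_0^T\left(|e|^2-\beta^2|d|^2-\gamma^2|n|^2\right)dt\le0 \tag{4}$$

for every plant (2) with $W\in\mathcal F$, all $P,Q,L,x(0),\omega(0)$, and every locally square-integrable $n$.

For stable $W_0$ and $0<\Delta<1$, define the ball

$$\mathcal B(W_0,\Delta)=\{(I+E)W_0:\ E\text{ stable},\ \|E\|_\infty\le\Delta\}.$$

### C. Problem statement

**Question 1.** Which moments can be assigned exactly ($\beta=0$) on a ball, with finite noise gain?

**Question 2.** What is the least $\beta$ for a given $\gamma$, and how much must be known about the plant to attain it?

**Question 3.** When do LTI compensators suffice?

## III. Limit of moment assignment

### A. The trade-off function

Fix one matrix $\Lambda$, and write

$$\Gamma=I-\Lambda,\qquad a=\|\Gamma\|,\qquad \kappa=\frac{\gamma^2}{\gamma^2-1}.$$

**Definition 2.** For $\gamma>1$ and $0<\Delta<1$, let $b_\Lambda(\gamma,\Delta)$ be the infimum of those $\beta\in(0,a)$ for which

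$$|\Lambda d+n|^2\le\theta|d+n|^2+\beta^2|d|^2+\gamma^2|n|^2,\qquad \theta:=\frac{(1-\Delta^2)\beta^2}{\Delta^2(a^2-\beta^2)}, \tag{5}$$

holds for all vectors $d,n$. Set $b_\Lambda=0$ if $a=0$. Also define

$$\varepsilon_\Lambda(\gamma)^2=\max_{|v|=1}\frac{\kappa|\Lambda v|^2}{\kappa|\Lambda v|^2+\gamma^2+a^2-|\Gamma v|^2}, \tag{6}$$

and

$$b(\gamma,\Delta)=\max_jb_{\Lambda_j}(\gamma,\Delta),\qquad \beta_*(\gamma)=\max_j\|I-\Lambda_j\|\,\varepsilon_{\Lambda_j}(\gamma).$$

Note that $\varepsilon_\Lambda<1$, and that for $\varepsilon\ge0$ the condition $\varepsilon\ge\varepsilon_\Lambda$ is equivalent to

$$\kappa(1-\varepsilon^2)|\Lambda d|^2+\varepsilon^2|\Gamma d|^2\le\varepsilon^2(\gamma^2+a^2)|d|^2\quad\text{for all }d. \tag{7}$$

For fixed $d$, the left side of (5) minus the right side is largest at

$$n=\frac{(\Lambda-\theta I)d}{\gamma^2-1+\theta},\qquad\text{where}\qquad d+n=\frac{(\Lambda+(\gamma^2-1)I)d}{\gamma^2-1+\theta}. \tag{8}$$

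**Lemma 1.**

(a) If $a>0$, then $b_\Lambda<a$. For $b_\Lambda<\beta<a$, inequality (5) is strict at every $(d,n)\ne0$.

(b) $b_\Lambda=0$ if and only if $\Lambda\in\{0,I\}$. Otherwise $b_\Lambda(\gamma,\Delta)$ has a positive lower bound independent of $\gamma$.

(c) $b_\Lambda(\gamma,1/\gamma)=a\,\varepsilon_\Lambda(\gamma)$. Hence $b(\gamma,1/\gamma)=\beta_*(\gamma)$.

*Proof.* (a) For $\beta$ near $a$, (5) is strict at the nonzero points of the subspace $d+n=0$. Since $\theta\to\infty$ as $\beta\to a$, it holds everywhere for $\beta$ close enough to $a$. Increasing $\beta$ also increases $\theta$, which adds a positive definite form to the right side.

(b) If $\Lambda=0$, then (5) always holds. In general, taking $n=0$ gives $\|\Lambda\|^2\le\theta+\beta^2$. This right side does not involve $\gamma$ and tends to zero with $\beta$.

(c) Assume $a>0$ and put $\varepsilon=\beta/a$. For $\Delta=1/\gamma$ we have $\theta=(\gamma^2-1)\varepsilon^2/(1-\varepsilon^2)$. Substituting (8) into (5) and expanding gives (7). ∎

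For $\Lambda=\alpha I$, part (c) gives (1). In general,

$$\lim_{\gamma\to\infty}\gamma\beta_*(\gamma)=\max_j\|\Lambda_j\|\,\|I-\Lambda_j\|.$$

### B. Lower bound for all compensators

We use a standard construction from the proof of the small gain theorem [18]. Given a frequency $\Omega$ and phasors $q,w$ with $|w|\le\Delta|q|$, there is a stable $E$ with

$$\|E\|_\infty\le\Delta,\qquad E(i\Omega)q=w. \tag{9}$$

For $q\neq0$, start from the outer product $wq^*/|q|^2$. If $\Omega>0$, realize each entry of its two factors as a real multiple of an all-pass function of order at most one.

**Theorem 1.** Let $W_0$ be stable, $0<\Delta<1$, and $\gamma>1$. If a compensator achieves $(\beta,\gamma)$ on $\mathcal B(W_0,\Delta)$, then

$$\beta\ge b\big(\gamma,\min\{\Delta,1/\gamma\}\big).$$

*Proof.* Shrinking the ball, we may assume $\Delta\le1/\gamma$. Suppose that $\beta<b_\Lambda(\gamma,\Delta)$ for some $\Lambda=\Lambda_j$, so that (5) fails. We may take $\beta>0$. Failure of (5) is an open condition. By slightly increasing $\gamma$ and decreasing $\Delta$, we may thus also assume that $1-\gamma^2$ is not an eigenvalue of $\Lambda$.

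We construct two plants that produce the same measurement and cannot both satisfy (4).

**Step 1: Phasors.** Choose $d_0$ with $|d_0|=1$ and $|\Gamma d_0|=a$. With $\varepsilon=\beta/a$, put

$$q_0=\frac{1-\varepsilon^2}{1-\Delta^2}\Gamma d_0,\qquad w_0=-\Delta^2q_0,\qquad e_0=\Gamma d_0-q_0-w_0.$$

Then $e_0=\varepsilon^2\Gamma d_0$, and substitution gives

$$e_0=\theta\Delta^2q_0=-\theta w_0,\qquad |e_0|^2-\beta^2|d_0|^2+\theta(\Delta^2|q_0|^2-|w_0|^2)=0. \tag{10}$$

Next choose $(d_1,n_1)$ violating (5), with $n_1$ given by (8). Put $w_1=d_1+n_1$ and $e_1=\Gamma d_1-w_1=-(\Lambda d_1+n_1)$. By (8), $w_1\ne0$, and

$$e_1+\gamma^2n_1=-\theta w_1,\qquad \chi:=|e_1|^2-\gamma^2|n_1|^2-\beta^2|d_1|^2-\theta|w_1|^2>0. \tag{11}$$

Since $|w_0|<\Delta|q_0|$, the equation $|w_0+tw_1|=\Delta|q_0|$ has real roots $t_-<0<t_+$. Choose positive weights with $\pi_++\pi_-=1$ and $\pi_+t_++\pi_-t_-=0$. Define

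$$d_\pm=d_0+t_\pm d_1,\quad w_\pm=w_0+t_\pm w_1,\quad e_\pm=e_0+t_\pm e_1,\quad n_\pm=t_\pm n_1.$$

Adding the zero terms $\theta(\Delta^2|q_0|^2-|w_\pm|^2)$ and using (10) and (11), we obtain

$$\sum_\pm\pi_\pm\left(|e_\pm|^2-\gamma^2|n_\pm|^2-\beta^2|d_\pm|^2\right)=\chi\sum_\pm\pi_\pm t_\pm^2=:\chi_0>0. \tag{12}$$

**Step 2: Plants.** Write $\hat h$ for the signal of frequency $\Omega_j$ with phasor $h$. Any such signal is an open-loop response, with $P=0$ and suitable $Q,L,\omega(0)$.

Run the compensator without noise on the plant $(1-\Delta^2)W_0$, initially at rest, with open-loop response $\hat d_0$. This plant lies in the ball. Let $u$ be the resulting input and $q=-W_0u$. The measurement is

$$z=\hat d_0-(1-\Delta^2)q.$$

By (9), choose $E_\pm$ with $\|E_\pm\|_\infty\le\Delta$ and $E_\pm(i\Omega_j)q_0=w_\pm$. Consider the two plants $(I+E_\pm)W_0$, with open-loop responses $\hat d_\pm$. Start $W_0$ at rest. Start a minimal realization of $E_\pm$ in the state from which the input $\hat q_0$ produces exactly $\hat w_\pm$.

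Let $\tilde q=q-\hat q_0$, and let $\tilde w_\pm$ be the zero-state response of $E_\pm$ to $\tilde q$. Under the input $u$, the two outputs are $y^\pm=\hat d_\pm-q-\hat w_\pm-\tilde w_\pm$. With the noise $n^\pm:=z-y^\pm$, the same pair $(z,u)$ solves both loops. The errors and noises are

$$e^\pm=\hat e_\pm-\tilde q-\tilde w_\pm,\qquad n^\pm=\hat n_\pm+\Delta^2\tilde q+\tilde w_\pm.$$

**Step 3: Cost.** Put $\mathcal I(q,w)=\Delta^2|q|^2-|w|^2$ and $\rho=\Delta^{-2}-1$. Since $\gamma\le1/\Delta$,

$$|\tilde q+\tilde w|^2-\gamma^2|\Delta^2\tilde q+\tilde w|^2\ \ge\ |\tilde q+\tilde w|^2-\Delta^{-2}|\Delta^2\tilde q+\tilde w|^2=\rho\,\mathcal I(\tilde q,\tilde w).$$

By (10) and (11),

$$e_\pm+\gamma^2n_\pm=-\theta w_\pm,\qquad e_\pm+\gamma^2\Delta^2n_\pm=\theta\Delta^2q_0+t_\pm(e_1+\gamma^2\Delta^2n_1).$$

Expanding the squares therefore gives, pointwise in time,

$$\begin{aligned}|e^\pm|^2-\gamma^2|n^\pm|^2\ge{}&|\hat e_\pm|^2-\gamma^2|\hat n_\pm|^2-2t_\pm(\hat e_1+\gamma^2\Delta^2\hat n_1)^\top\tilde q\\&+\frac{\theta^2}{\rho}\Big[\mathcal I\big(\hat q_0-\tfrac\rho\theta\tilde q,\ \hat w_\pm-\tfrac\rho\theta\tilde w_\pm\big)-\mathcal I(\hat q_0,\hat w_\pm)\Big].\end{aligned}$$

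The arguments of the first $\mathcal I$ are an input and output of $E_\pm$ from a fixed initial state. That state is reachable from rest with finite energy, and $\|E_\pm\|_\infty\le\Delta$. Hence the integral of this term over $[0,T]$ is bounded below, uniformly in $T$. The second $\mathcal I$ has bounded integral by (3), because $|w_\pm|=\Delta|q_0|$. The term containing $t_\pm$ cancels on averaging with the weights $\pi_\pm$. Thus (3) and (12) yield

$$\sum_\pm\pi_\pm\int_0^T\left(|e^\pm|^2-\gamma^2|n^\pm|^2-\beta^2|\hat d_\pm|^2\right)dt\ge\chi_0T-O(1).$$

One of the two plants violates (4). ∎

**Remark 1.** If $\Lambda=\alpha I$, every nonzero $d_1$ gives a violation of (5), so we can arrange $w_1=q_0$. Then $w_\pm=\pm\Delta q_0$, and we may take $E_\pm=\pm\Delta I$. For scalar targets, Theorem 1 therefore holds already on the family $\{\lambda W_0:\lambda\in[1-\Delta,1+\Delta]\}$.

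## IV. Compensators attaining the limit

### A. Assignment without a model

We begin with a static problem at one frequency. Fix $\Lambda$ and $\gamma>1$, and put $\varepsilon=\varepsilon_\Lambda(\gamma)$, $c=\sqrt{1-\varepsilon^2}$ and $\beta=a\varepsilon$.

A *frame* consists of three input phasors $u=(u_1,u_2,u_3)$ and three measured phasors $z=(z_1,z_2,z_3)$. A *hypothesis* is a pair $(G,d)$, where $G$ is a $p\times m$ matrix of rank $p$ and $d$ is a phasor. Its loss on the frame is

$$\ell(G,d;u,z)=\frac13\sum_{k=1}^3\left(|Gu_k+\Gamma d|^2-\gamma^2|z_k-Gu_k-d|^2\right)-\beta^2|d|^2.$$

**Lemma 2.** For every finitely supported probability distribution on hypotheses, there is a $u$ such that $\mathbb E\,\ell(G,d;u,z)\le0$ for all $z$.

*Proof.* Take a real orthogonal matrix that maps $(1,1,1)/\sqrt3$ to $(c,\varepsilon,0)$, and apply it along the index $k$ to $u/\sqrt3$ and $z/\sqrt3$. Let the transformed input be $(\xi,0,v)$ and the transformed measurement be $(z_1',z_2',z_3')$. Then

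$$\begin{aligned}\ell={}&|G\xi+c\Gamma d|^2+\varepsilon^2|\Gamma d|^2+|Gv|^2-\beta^2|d|^2\\&-\gamma^2\left(|z_1'-G\xi-cd|^2+|z_2'-\varepsilon d|^2+|z_3'-Gv|^2\right).\end{aligned}$$

Write $G=\bar G+\tilde G$ and $d=\bar d+\tilde d$, where bars denote means, and put $f=\tilde G\xi+c\tilde d$. Maximizing over $z$ turns the last three squares into variances, so

$$\begin{aligned}\max_z\mathbb E\ell={}&|\bar G\xi+c\Gamma\bar d|^2+|\bar Gv|^2-(\gamma^2-1)\mathbb E|\tilde Gv|^2\\&+\varepsilon^2\left(|\Gamma\bar d|^2-a^2|\bar d|^2\right)\\&+\mathbb E\left[|f-c\Lambda\tilde d|^2-\gamma^2|f|^2+\varepsilon^2|\Gamma\tilde d|^2-\varepsilon^2(\gamma^2+a^2)|\tilde d|^2\right].\end{aligned}$$

The second line is nonpositive. So is the third, by (7) and the inequality $|f-h|^2-\gamma^2|f|^2\le\kappa|h|^2$. It remains to make the first line nonpositive.

If $\bar G$ has rank $p$, take $v=0$ and solve $\bar G\xi=-c\Gamma\bar d$.

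Otherwise, the kernel of $\bar G$ has larger dimension than the kernel of any $G$ in the support. Some $v\in\ker\bar G$ then has $\mathbb E|\tilde Gv|^2>0$. Take $\xi=0$ and a sufficiently large multiple of this $v$. ∎

The coordinate $\xi$ is the control, modulated to a depth set by $\varepsilon$. The coordinate $v$ is an extra probe, used only when the hypotheses average to a rank-deficient gain.

**Lemma 3.** Let $\Theta$ be a nonempty compact set of hypotheses and let $\eta>0$. There are a finite set $\mathcal U$, a constant $C_\Theta$, and a rule that chooses $u^l\in\mathcal U$ from $z^1,\dots,z^{l-1}$, such that

$$\sum_{l=1}^{K}\ell(G,d;u^l,z^l)\le\eta K+C_\Theta$$

for all $(G,d)\in\Theta$, all sequences $(z^l)$, and all $K$.

*Proof.* Let $\Phi(G,d)$ list the monomials of degree at most two in the real coordinates of $(G,d)$, including the constant $1$. Then $\ell=\langle\Phi(G,d),g(u,z)\rangle$ for a polynomial map $g$. The convex hull $\mathcal K$ of $\Phi(\Theta)$ is compact, and each of its points is a finite mixture.

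For fixed $u$, the function $\psi\mapsto\max_z\langle\psi,g(u,z)\rangle$ is continuous on $\mathcal K$, since the part quadratic in $z$ is always $-\gamma^2|z|^2/3$. Lemma 2 and compactness give a finite set $\mathcal U$ such that each $\psi\in\mathcal K$ has some $u(\psi)\in\mathcal U$ with

$$\langle\psi,g(u(\psi),z)\rangle\le\eta/2\quad\text{for all }z.$$

Choose $Z$ so that $\ell\le0$ on $\Theta\times\mathcal U$ whenever $|z|>Z$. Starting from any $\psi^1\in\mathcal K$, apply $u^l=u(\psi^l)$. Put $g^l=g(u^l,z^l)$ if $|z^l|\le Z$, and $g^l=0$ otherwise. Then $|g^l|\le\bar g$ for a constant $\bar g>0$. Update by

$$\psi^{l+1}={\rm proj}_{\mathcal K}(\psi^l+\lambda g^l),\qquad \lambda=\eta/\bar g^2.$$

Projection is nonexpansive. For $\psi=\Phi(G,d)$, this gives

$$\ell(G,d;u^l,z^l)\le\langle\psi,g^l\rangle\le\langle\psi^l,g^l\rangle+\frac\eta2+\frac{|\psi^l-\psi|^2-|\psi^{l+1}-\psi|^2}{2\lambda}.$$

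Since $\langle\psi^l,g^l\rangle\le\eta/2$, summing over $l$ proves the claim. ∎

**Theorem 2.** Let $m\ge p$ and $\gamma>1$. There is a compensator, depending only on $m$, $\gamma$, the $\Omega_j$ and the $\Lambda_j$, that achieves $(\beta_*(\gamma),\gamma)$ on the family of all stable right-invertible $p\times m$ plants.

*Proof.* **Construction.** Put $\gamma_r^2=\gamma^2/(1+2/r)$ for integers $r\ge r_0$, where $r_0$ is large enough that $\gamma_{r_0}>1$. At each frequency, apply Lemma 3 with noise gain $\gamma_r$, tolerance $\eta=1/r$, and

$$\Theta_r=\{(G,d):\ \|G\|\le r,\ GG^*\succeq r^{-2}I,\ |d|\le r\}.$$

Let $C_r$ be the sum of the resulting constants. Let $U_r\ge1$ be a nondecreasing bound on the norms of the harmonic inputs that these rules can select. Put $\tau_r=r^2U_r^4$.

Divide time into epochs $r=r_0,r_0+1,\dots$. Epoch $r$ consists of frames of three slots, each slot of length $\tau_r$. Make the epochs so long that the starting time of each epoch $r>r_0$ satisfies

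$$T_r\ge r\sum_{i=r_0}^r\tau_i(C_i+U_i^2). \tag{13}$$

At time $T_r$, start the rules with index $r$. In slot $k$, apply the harmonic input $u_k$ whose phasors they select. Record the orthogonal projection $z_k$ of $z$ onto the harmonic signals in $L^2$ of that slot, and pass its phasors to the rules after each frame. Inputs depend only on earlier frames, so every loop is well posed.

**Performance.** Fix a plant and its initial conditions, on which the constants in $O(\cdot)$ may depend. For all large $r$, every pair $(W(i\Omega_j),d_j)$ lies in $\Theta_r$.

Consider a slot $I_k$ in such an epoch. Let $y_k$ and $e_k$ be the harmonic signals with phasors $W(i\Omega_j)u_{k,j}+d_j$ and $W(i\Omega_j)u_{k,j}+(I-\Lambda_j)d_j$. Since $A$ is Hurwitz, the plant state is $O(U_r)$. Hence, on $I_k$,

$$y=y_k+\iota,\qquad e=e_k+\iota,\qquad \int_{I_k}|\iota|^2=O(U_r^2),$$

where $\iota$ is a free response. Since $\|e_k\|=O(U_r)$, (3) and the Cauchy–Schwarz inequality give

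$$\int_{I_k}|e|^2=\tau_r\|e_k\|^2+O(U_r^2\sqrt{\tau_r})=\tau_r\left(\|e_k\|^2+O(1/r)\right). \tag{14}$$

The signal $z_k-y_k$ is the projection of $n+\iota$. Therefore

$$(\tau_r-O(1))\|z_k-y_k\|^2\le(1+1/r)\int_{I_k}|n|^2+O(rU_r^2).$$

For large $r$, this implies

$$\gamma_r^2\tau_r\|z_k-y_k\|^2\le\gamma^2\int_{I_k}|n|^2+O(\tau_r/r). \tag{15}$$

Combine (14), (15) and Lemma 3, summed over the frequencies. Over the first $K$ frames of epoch $r$,

$$\int\left(|e|^2-\gamma^2|n|^2\right)\le3\tau_rK\left(\beta_*(\gamma_r)^2\|d\|^2+O(1/r)\right)+3\tau_rC_r.$$

An unfinished frame adds at most $O(\tau_rU_r^2)$. By (13), this term and all the terms $3\tau_rC_r$ contribute $o(T)$ up to time $T$. The finitely many early epochs contribute a constant. Since $\beta_*(\gamma_r)\to\beta_*(\gamma)$, inequality (4) follows. ∎

### B. Time-invariant compensators

The next lemma is the static form of robust performance. Its extension step is a special case of Parrott's theorem [19].

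**Lemma 4.** Let $0<\beta<a$. Inequality (5) holds for all $d,n$ if and only if there are a matrix $R$ and a number $\theta'\ge0$ such that

$$|\Gamma d-q-w|^2+\theta'(\Delta^2|q|^2-|w|^2)\le\beta^2|d|^2+\gamma^2|n|^2,\qquad q=R(d-w+n), \tag{16}$$

for all $d,w,n$. In that case one may take $\theta'=\theta$, and $R$ real if $\Lambda$ is real.

*Proof.* Put $\lambda=1+\theta'\Delta^2$ and $f=(\Gamma d-w)/\lambda$. Completing the square turns (16) into $\lambda|q-f|^2\le\mathcal Q$, where

$$\mathcal Q=\theta'|w|^2+\beta^2|d|^2+\gamma^2|n|^2-(1-\lambda^{-1})|\Gamma d-w|^2.$$

For $\theta'>0$, the form $\mathcal Q$ is positive semidefinite exactly when

$$\frac{a^2}{\beta^2}+\frac1{\theta'}\le1+\frac1{\theta'\Delta^2},$$

that is, when $\theta'\le\theta$. On the subspace $\mathcal N=\{w=d+n\}$ we have $q=0$, and (16) is (5) with $\theta'$ in place of $\theta$. These two facts show that (16) implies (5).

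Conversely, assume (5) and take $\theta'=\theta$. Write $\mathcal Q=\lambda|V\zeta|^2$, with $\zeta=(d,w,n)$. Since $|f|\le|V\zeta|$ on $\mathcal N$, there is a contraction $X$ with $f=XV\zeta$ on $\mathcal N$. The linear map $f-XV\zeta$ vanishes on $\mathcal N$, so it equals $R(d-w+n)$ for some $R$. Then $|q-f|=|XV\zeta|\le|V\zeta|$, which is (16). ∎

**Theorem 3.** Let $W_0$ be stable and right-invertible, $0<\Delta<1$, and $\gamma>1$. The infimum of those $\beta$ for which an LTI compensator achieves $(\beta,\gamma)$ on $\mathcal B(W_0,\Delta)$ is $b(\gamma,\Delta)$.

*Proof.* **Necessity.** Let an LTI compensator $K(s)$ achieve $(\beta,\gamma)$, and fix $j$. We may assume $0<\beta<a$. Let $R$ be the value of $-W_0K(I-W_0K)^{-1}$ at $i\Omega_j$.

Suppose that $q=R(d-w+n)$ and $|w|\le\Delta|q|$. By (9), these are the steady-state phasors of a loop with a plant in the ball. Thus (4) gives

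$$|\Gamma d-q-w|^2\le\beta^2|d|^2+\gamma^2|n|^2.$$

Since $\beta<a$, we have $R\ne0$, so $\Delta^2|q|^2-|w|^2$ is positive somewhere. The S-lemma [20] states that if a real quadratic form $F_1$ is nonpositive wherever another form $F_2$ is nonnegative, and $F_2$ is positive somewhere, then $F_1+\theta'F_2\le0$ for some $\theta'\ge0$. It yields (16). By Lemma 4, $\beta\ge b_{\Lambda_j}(\gamma,\Delta)$.

**Sufficiency.** Let $\beta>b(\gamma,\Delta)$, and write $H(E,R)=(I+E)R(I+ER)^{-1}$. We first find matrices $R_j$ such that

$$\Delta\|R_j\|<1,\qquad \left\|\left[\frac{I-\Lambda_j-H(E,R_j)}{\beta}\quad\frac{H(E,R_j)}{\gamma}\right]\right\|<1\quad\text{for all }\|E\|\le\Delta. \tag{17}$$

If $\Lambda_j=I$, take $R_j=0$. Otherwise, Lemma 1(a) gives $\beta'<\beta$, $\gamma'<\gamma$ and $\Delta'>\Delta$ for which (5) holds. Take $R_j$ from Lemma 4 for these values. Setting $d=n=0$ in (16) shows that $\Delta'\|R_j\|\le1$. Setting $w=Eq$ gives the second part of (17).

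Consider the open set of complex matrices

$$\mathcal A=\Big\{R:\ \Delta\|R\|<1,\ \max_{\|E\|\le\Delta}\|H(E,R)\|<\gamma\Big\}.$$

It contains each $R_j$ and its conjugate. It is also star-shaped about zero. Indeed, for $|w|\le|h|$ and $0\le t\le1$,

$$|h+tw|^2-t^2|h+w|^2=(1-t)\left[(1+t)|h|^2+2t\,{\rm Re}\,h^*w\right]\ge0.$$

Taking $w=ERh$ gives $\|H(E,tR)\|\le\|H(E,R)\|$.

We next need a real polynomial $k$, with $k(0)=0$ and $k(1)=1$, that maps the closed unit disc into a prescribed neighborhood of $[0,1]$. Truncate and normalize the Taylor series of

$$\frac{\log(1-\varrho\zeta)}{\log(1-\varrho)},\qquad \varrho<1\text{ close to }1.$$

This works because the numerator has imaginary part at most $\pi/2$ in modulus, and real part in $[\log(1-\varrho),\log2]$. We can thus ensure that $k(\zeta)R_j\in\mathcal A$ for all $|\zeta|\le1$ and all $j$.

Let sums over $j$ now include the negative frequencies, with conjugate data. With $\dagger$ denoting the Moore–Penrose inverse, define the strictly proper compensator

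$$u=-Y(z-W_0u),\qquad Y(s)=\sum_jk\Big(\frac{\eta}{s-i\Omega_j+\eta}\Big)W_0(i\Omega_j)^\dagger R_j.$$

Put $R(s)=W_0(s)Y(s)$ and let $\eta\downarrow0$. Within distance $\sqrt\eta$ of $i\Omega_j$ on the imaginary axis, $R(s)=k(\zeta)R_j+o(1)$ for some $|\zeta|\le1$. Outside these intervals, $R(s)=o(1)$. Moreover, $R(i\Omega_j)\to R_j$.

Fix $\eta$ so small that $R(s)\in\mathcal A$ on the whole axis and (17) holds with $R(i\Omega_j)$ in place of $R_j$. By the small gain theorem, every plant in the ball is internally stabilized.

Fix such a plant, and put $H(s)=H(E(s),R(s))$. Then $\|H\|_\infty<\gamma$. The error is $-Hn$, plus a harmonic signal with phasors $(I-\Lambda_j-H(i\Omega_j))d_j$, plus a decaying transient. Choose

$$H_d(s)=\sum_j\frac{\delta}{s-i\Omega_j+\delta}X_j\quad\text{with}\quad H_d(i\Omega_j)=I-\Lambda_j-H(i\Omega_j).$$

The coefficients $X_j$ differ from these prescribed values by $O(\delta)$. Splitting the axis as before shows that $\|[H_d/\beta\ \ H/\gamma]\|_\infty<1$ for small $\delta$. Since $e=H_dd-Hn$ up to an exponentially decaying term, (4) follows. ∎

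We can now answer Questions 1–3.

**Corollary 1.** Let $W_0$ be stable and right-invertible, $0<\Delta<1$, and $\gamma>1$.

(a) On $\mathcal B(W_0,\Delta)$, the infimum of $\beta$ over all compensators is

$$b\big(\gamma,\min\{\Delta,1/\gamma\}\big).$$

The value $\beta=0$ is achievable if and only if every $\Lambda_j$ is $0$ or $I$.

(b) On every family of stable right-invertible plants that contains $\mathcal B(W_0,1/\gamma)$, the least achievable $\beta$ is $\beta_*(\gamma)$.

(c) If $\Delta\le1/\gamma$, LTI compensators have the same infimum as in (a). If $\Delta>1/\gamma$, their infimum is strictly larger, provided that $\beta_*(\gamma)>0$ and no $\Lambda_j$ has the eigenvalue $1-\gamma^2$.

*Proof.* Every plant in the ball is right-invertible. All claims except the last follow from Theorems 1–3 and Lemma 1.

For the last claim, choose $j$ attaining $\beta_*(\gamma)$. With radius $1/\gamma$ and $\beta=\beta_*(\gamma)$, equality holds in (5) for some $d\ne0$ and the $n$ in (8). The eigenvalue condition gives $d+n\ne0$. A larger radius lowers $\theta$, so (5) fails at this $\beta$, and by continuity at slightly larger $\beta$. Hence $b(\gamma,\Delta)>\beta_*(\gamma)$. ∎

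## V. Numerical Example

For $\Lambda=\alpha I$, substituting (8) reduces (5) to

$$\frac{(1-\Delta^2)\beta^2}{\Delta^2(|1-\alpha|^2-\beta^2)}+\Big(1-\frac1{\gamma^2\Delta^2}\Big)\beta^2\ge|\alpha|^2. \tag{18}$$

Suppose that the disturbance is to be halved and that the plant is known to within 50%, so $\alpha=\Delta=\frac12$. Formulas (18) and (1) give the following optimal values of $\beta$, for every stable right-invertible $W_0$.

| Noise gain $\gamma$ | LTI compensators | All compensators |
|---|---|---|
| 2 | 0.1387 | 0.1387 |
| 5 | 0.1347 | 0.0508 |
| 10 | 0.1342 | 0.0251 |
| 100 | 0.1340 | 0.0025 |

The two classes agree up to $\gamma=1/\Delta=2$. Beyond that value, the LTI error stays above $1-\sqrt3/2$, while the optimal error decays like $1/(4\gamma)$.

## VI. Conclusion

For stable right-invertible plants and harmonic generators, output regulation and closed-loop interpolation, chosen frequency by frequency, are the only targets of the form $\Lambda_jM_{\rm open}$ that can be assigned exactly on a ball of plants with finite noise gain. For every other such target, we have computed the optimal trade-off. At noise gain $\gamma$, the best compensator without a model performs exactly as well as the limit of LTI designs that know the plant to relative accuracy $1/\gamma$.

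The results concern the mean power of the error. Theorem 2 gives no uniform bound on the learning transient, its epochs may be very long, and input effort is not penalized. We have not treated unstable plants or generators with Jordan blocks.
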